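# THE OPTIMAL NUMBER OF LINEAR SOLVES IN DETERMINISTIC NEWTON-TYPE METHODS FOR POSITIVE DEFINITE SYSTEMS WITH A POWER NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system $Mx+|x|^{m-1}x=b$, with $m>1$ and $M\in\mathbb R^{n\times n}$ positive definite but not necessarily symmetric, is a standard model problem for the Newton-HSS method. We determine its worst-case cost for deterministic methods that access $M$ only through products and exact solves with $M+D$, where $D$ is any nonnegative diagonal matrix. For normalized $b$ and an $\ell_{m+1}$ error $\varepsilon$ with $\exp(-n^{1/4})\le\varepsilon\le\varepsilon_0(m)$, the optimal number of these operations is
$$n^{\theta}\ln^{1-\theta}(1/\varepsilon),\qquad \theta=\frac{m-1}{3m+1},$$
up to factors depending only on $m$. An accelerated Newton iteration attains this number whatever the condition number and the skew-symmetric part of $M$. The lower bound holds already for symmetric $M$. As an application, we obtain the same optimal order for $\ell_p$ regression, $p=m+1$, among deterministic methods that access the problem only through weighted least squares solves. In this model the known exponent $(p-2)/(3p-2)$ cannot be improved, and neither can the exponent $1/3$ for $p=\infty$.

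*2020 Mathematics Subject Classification.* Primary: 65H10, 65Y20; Secondary: 65F10, 90C25.

*Key words and phrases.* Nonlinear equations, Newton-HSS method, positive definite matrix, global convergence, lower bound, $\ell_p$ regression.

## 1. Introduction

The subject of this paper is the system of nonlinear equations
$$F(x)=Mx+\Psi(x)-b=0,\qquad \Psi(x)_i=\psi(x_i),\quad \psi(t)=|t|^{m-1}t, \tag{1}$$
where $m>1$ and $M\in\mathbb R^{n\times n}$ is positive definite, that is, $\langle Mx,x\rangle>0$ for $x\ne0$. Symmetry is not assumed. Such systems arise from convection-diffusion equations with a power-law reaction term. Since $F$ is continuous, strictly monotone and coercive, (1) has a unique solution $x^*$.

A step of the Newton method solves a linear system with the matrix $M+\Psi'(x)$, a diagonal shift of $M$. Bai and Guo [5] solved this system by the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [4], and thereby obtained the Newton-HSS method. Semi-local convergence of this method and its variants was studied under the Lipschitz condition by Guo and Duff [17], under the Hölder condition by Chen, Wu and Lin [11], and under the center Lipschitz condition by Zhong, Chen and Guo [21]. The last paper is motivated by power nonlinearities with $m>2$. In its experiments with $m=3$, the number of outer steps does not change when the grid is refined.

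These theorems give conditions on the initial point under which a particular iteration converges. They leave open how many linear systems are really needed, and whether that number can be independent of $n$ for all positive definite $M$. To state the question precisely, put
$$p=m+1,\qquad q=\frac pm,\qquad \nu=\frac12-\frac1p,\qquad \theta=\frac{\nu}{1+\nu}=\frac{m-1}{3m+1}.$$
Multiplying (1) by $x^*$ gives $\|x^*\|_p^m\le\|b\|_q$. By scaling, one may assume $\|b\|_q\le1$.

**Definition 1.1.** A *query* to $M$ returns either $Mr$ or $(M+D)^{-1}r$, for a chosen vector $r$ and a chosen diagonal matrix $D\ge0$. A *deterministic method* knows $n,m,b$ and learns about $M$ only through queries, each determined by the earlier answers. All other computation is exact and free. Let $\mathcal N_m(n,\varepsilon)$ be the least $T$ such that some deterministic method with at most $T$ queries returns $x$ with $\|x-x^*\|_p\le\varepsilon$, for every positive definite $M$ and every $b$ with $\|b\|_q\le1$.

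The definition allows damping, line searches, continuation, frozen Jacobians and momentum. Our main result is
$$c\,n^\theta\ln^{1-\theta}\frac1\varepsilon\ \le\ \mathcal N_m(n,\varepsilon)\ \le\ C\,n^\theta\ln^{1-\theta}\frac1\varepsilon
\qquad\text{for } e^{-n^{1/4}}\le\varepsilon\le\varepsilon_0. \tag{2}$$
Here and below, $c,C,\varepsilon_0,n_0$ are positive constants that depend only on $m$ and may change between occurrences. For the cubic nonlinearity of [21], the order is $n^{1/5}\ln^{4/5}(1/\varepsilon)$.

The closest earlier results concern $\ell_p$ regression, a limiting symmetric case of (1). Bubeck, Cohen, Lee and Li [6] solved it with about $n^\nu$ weighted least squares problems. Adil, Kyng, Peng and Sachdeva [2] reduced this to $n^\theta\ln(1/\varepsilon)$, up to factors logarithmic in $n$; see also Bullins [7] for $p=4$. Jambulapati, Liu and Sidford [18] replaced $n$ by the dimension of the feasible set, using randomization. For $p=\infty$, the exponent $1/3$ goes back to Christiano et al. [14]; see [13, 16].

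Lower bounds with related exponents are known for general convex functions given by ball or proximal oracles [1, 9], and tight bounds are known for linear systems given by products [15]. To our knowledge, the optimality of $\theta$ was not known for a fixed power nonlinearity and arbitrary diagonal weights. We prove it in the deterministic query model. Our upper bound also removes the symmetry assumption and lowers the power of $\ln(1/\varepsilon)$ from $1$ to $1-\theta$.

Section 2 describes the iteration. Section 3 proves its global convergence and counts its linear solves. Section 4 proves the lower bound. Section 5 treats convection-diffusion equations and regression, and Section 6 concludes.

## 2. Accelerated Newton iteration

We write $\|\cdot\|$ for the Euclidean norm, and set
$$g(s,t)=\frac{|s|^p}{p}+\frac{|t|^q}{q}-st,\qquad G(x,y)=\sum_{i=1}^n g(x_i,y_i).$$
By Young's inequality $g\ge0$, with equality exactly when $t=\psi(s)$.

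Each component of $\Psi$ will be linearized either at its current argument $s$ or at an extrapolated argument $\tilde s$. The point of linearization is
$$\hat s=\begin{cases}s,&|\tilde s-s|\le |s|/(20m),\\ \tilde s,&\text{otherwise.}\end{cases} \tag{3}$$

**Algorithm 2.1. Stage$(x,\tau)$**

1. **Initialize:** set $A=\tau^{2-p}$ and $k=1$. Set $z_i=x_i$ if $|x_i|>\tau$, and $z_i=0$ otherwise.

2. **Compute:** while $A<4^{p+3}\tau^{2-p}$, perform the following step.

   2.1. Set $\tilde x=(kx+z)/(k+1)$. Obtain $\hat x_i$ from $(x_i,\tilde x_i)$ by (3), and define $\widehat\Psi(u)=\Psi(\hat x)+\Psi'(\hat x)(u-\hat x)$.

   2.2. For $l=0,1,\dots$, set $\alpha=2^{-l}A/k$ and $D=\alpha^{-1}I+\Psi'(\hat x)/(k+1)$, and solve
   $$(M+D)w=b-\widehat\Psi(\tilde x)+Dz. \tag{4}$$
   Put $u=(kx+w)/(k+1)$ and $y=\widehat\Psi(u)$. Accept the first $l$ for which
   $$\alpha\big[(k+1)G(u,y)-kG(x,y)\big]\le\tfrac14\|w-z\|^2. \tag{5}$$

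   2.3. Replace $(x,z,A,k)$ by $\left(\dfrac{Ax+\alpha w}{A+\alpha},\ w,\ A+\alpha,\ k+l+1\right)$.

3. **Output:** $x$.

**Algorithm 2.2. Accelerated Newton iteration**

1. **Input:** an initial point $x^{(0)}$ and a number $R>0$.

2. **Compute:** for $j=0,1,\dots$, set $\tau_j=2^{-j}n^{-1/p}R$ and $x^{(j+1)}=\mathrm{Stage}(x^{(j)},\tau_j)$.

The matrix $M$ occurs only in (4), and each solve is accompanied by $O(n)$ scalar operations. Since $u-\tilde x=(w-z)/(k+1)$, equation (4) is equivalent to
$$z-w=\alpha(Mw+y-b). \tag{6}$$

The two-sequence form of a stage follows Monteiro and Svaiter [19], and the damping of the weight $\alpha$ follows Carmon et al. [8]. Evaluating a monotone part at the auxiliary sequence is an idea used in [10, 12]. Halving a threshold is reminiscent of the homotopy in [6]. The two further ingredients are rule (3), which makes the linearization error independent of the size of the iterates, and the truncation in Step 1, which lets all stages share a single budget of order $n$.

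## 3. Global convergence theorem

Put $y^*=\Psi(x^*)=b-Mx^*$, and measure the error by the convex function
$$E(x)=G(x,y^*)=\tfrac1p\|x\|_p^p-\tfrac1p\|x^*\|_p^p-\langle y^*,x-x^*\rangle.$$
For all vectors $u$ and $y$,
$$E(u)=G(u,y)-G(x^*,y)+\langle y-y^*,u-x^*\rangle. \tag{7}$$

**Assumption 3.1.** The matrix $M$ is positive definite, the systems (4) are solved exactly, and $R^p\ge E(x^{(0)})$.

**Remark 1.** The last condition does not restrict the initial point. Taking $u=x^{(0)}$ and $y=b-Mx^{(0)}$ in (7) gives
$$E(x^{(0)})\le G(x^{(0)},b-Mx^{(0)}).$$
Thus an admissible $R$ can be computed from data at $x^{(0)}$. For $x^{(0)}=0$, any $R\ge\|b\|_q^{1/m}$ is admissible.

We first prove two scalar inequalities and then analyze one stage.

**Lemma 3.1.** *For all real $s,t$,*
$$g(s,\psi(t))\ge2^{-p-3}\max\{|s|,|t|\}^{p-2}(s-t)^2\ge2^{-2p-1}|s-t|^p.$$
*In particular, $\|x-x^*\|_p\le6E(x)^{1/p}$.*

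*Proof.* Taylor's formula gives
$$g(s,\psi(t))=(s-t)^2\int_0^1(1-\xi)\,\psi'\big((1-\xi)t+\xi s\big)\,d\xi, \tag{8}$$
where $\psi'(t)=m|t|^{p-2}$. Let $a=\max\{|s|,|t|\}$. The argument of $\psi'$ has modulus at least $a/2$ throughout $[0,\frac14]$ or throughout $[\frac34,1]$. The integral of $1-\xi$ over either interval is at least $1/32$. This proves the first inequality, and the second follows from $a\ge|s-t|/2$. ∎

**Lemma 3.2.** *Let $\hat s$ be given by (3), and let $\hat\psi(t)=\psi(\hat s)+\psi'(\hat s)(t-\hat s)$. Then, for all real $s,\tilde s,t$,*
$$2g(t,\hat\psi(t))-g(s,\hat\psi(t))\le C|t-\tilde s|^p. \tag{9}$$

*Proof.* The case $s=\tilde s=0$ is immediate. Multiplying $s,\tilde s,t$ by $a\ne0$ multiplies both sides by $|a|^p$, so we may assume $\max\{|s|,|\tilde s|\}=1$. The left side is then at most $C(1+|t|)^p$. It therefore suffices to find $\rho=\rho(m)>0$ such that the left side is nonpositive whenever $|t-\tilde s|\le\rho$.

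Consider first the second case of (3). The normalized pairs with $|\tilde s-s|\ge|s|/(20m)$ form a compact set on which $s\ne\tilde s$. With $\hat s=\tilde s$, the left side of (9) is continuous in $(s,\tilde s,t)$. At $t=\tilde s$ it equals $-g(s,\psi(\tilde s))<0$. Compactness gives $\rho$.

In the first case of (3) we have $|s|\ge\frac12$, so $|t-\tilde s|\le1/(40m)$ implies $|t/s-1|\le1/(10m)$. Rescale so that $s=1$. Then $\hat\psi(t)=\psi(r)$, where $r=(1+m(t-1))^{1/m}$. By the mean value theorem,
$$t-1=(1+\xi)^{1-1/m}(r-1)\quad\text{for some }|\xi|\le0.1.$$
Hence $|t-r|\le0.1|r-1|$, and $1,t,r$ lie in $[1-\frac1{9m},1+\frac1{9m}]$. On this interval the ratio of any two values of $\psi'$ is at most $\frac98e^{1/9}<2$. Now (8) gives $g(t,\psi(r))\le0.02\,g(1,\psi(r))$, as required. ∎

**Lemma 3.3.** *In Algorithm 2.1, put $V=AE(x)+\frac12\|z-x^*\|^2$, and let $V_0$ be its value after Step 1. Then:*

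(i) *every accepted step decreases $V$ by at least $\frac14\|w-z\|^2$;*

(ii) *the stage terminates after at most $C\big(1+(V_0/\tau^2)^\theta\big)$ linear solves.*

*Proof.* (i) By (6), $z-w=\alpha\big(M(w-x^*)+y-y^*\big)$. Taking the inner product with $w-x^*$ and using positive definiteness gives
$$\tfrac12\|w-x^*\|^2-\tfrac12\|z-x^*\|^2\le-\tfrac12\|w-z\|^2-\alpha\langle y-y^*,w-x^*\rangle. \tag{10}$$
The new point $x^+$ satisfies
$$(A+\alpha)x^+=(A-k\alpha)x+(k+1)\alpha u,$$
and $A-k\alpha\ge0$. Convexity of $E$, followed by (7), yields
$$\begin{aligned}(A+\alpha)E(x^+)-AE(x)&\le\alpha\big[(k+1)E(u)-kE(x)\big]\\
&=\alpha\big[(k+1)G(u,y)-kG(x,y)-G(x^*,y)+\langle y-y^*,w-x^*\rangle\big].\end{aligned}$$
Add this to (10), and use (5) and $G(x^*,y)\ge0$.

(ii) Fix a step. Let $w_l$ be its $l$-th trial and put $d_l=z-w_l$. The affine map
$$w\mapsto Mw+\widehat\Psi\big((kx+w)/(k+1)\big)-b$$
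is monotone and does not depend on $l$. Since $\alpha$ is halved between trials, (6) implies
$$\langle d_l-2d_{l+1},\,d_{l+1}-d_l\rangle\ge0. \tag{11}$$
Thus $\|d_l\|^2+2\|d_{l+1}\|^2\le3\|d_l\|\|d_{l+1}\|$, which means
$$\|d_{l+1}\|\le\|d_l\|\le2\|d_{l+1}\|. \tag{12}$$

Suppose that trial $l$ is rejected. Using $k+1\le2k$, Lemma 3.2 and $A<4^{p+3}\tau^{2-p}$, we obtain
$$\tfrac14\|d_l\|^2<\alpha k\big[2G(u,y)-G(x,y)\big]\le C2^{-l}A\|u-\tilde x\|_p^p\le C2^{-l}\tau^{2-p}k^{-p}\|d_l\|^p.$$
Since $2p/(p-2)=1/\nu$, this gives
$$\|d_l\|^2\ge c\,\tau^2k^{1/\nu}4^{l/(p-2)}. \tag{13}$$
By (12) the norms $\|d_l\|$ are bounded, so some trial is accepted.

Number the solves of the stage $1,2,\dots$. A step that starts with counter $k$ and accepts trial $l$ uses the solves $k,\dots,k+l$. Call the step *damped* if $l\ge1$. For a damped step, apply (13) to trial $l-1$ and then use (12):
$$\|d_l\|^2\ge c\,\tau^2k^{1/\nu}4^{l/(p-2)}\ge c\,\tau^2k^{1/\nu}(l+1)^{1+1/\nu}\ge c\,\tau^2\sum_{i=k}^{k+l}i^{1/\nu}.$$
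Let $\mathcal I$ be the set of indices of all solves in damped steps. Part (i) gives $\sum_{i\in\mathcal I}i^{1/\nu}\le CV_0/\tau^2$. The indices are distinct and $1+1/\nu=1/\theta$, so this sum is at least $\theta|\mathcal I|^{1/\theta}$. Hence
$$|\mathcal I|\le C(V_0/\tau^2)^\theta.$$

An undamped step with counter $i$ multiplies $A$ by $1+1/i$, and no step decreases $A$. At the start of any step, with counter $k$, we therefore have
$$4^{p+3}>A\tau^{p-2}\ge\prod_{i<k,\ i\notin\mathcal I}\Big(1+\frac1i\Big)\ge\frac{k}{|\mathcal I|+1}.$$
So the stage terminates. Its last step uses at most $|\mathcal I|+1$ solves, and the total is at most $(4^{p+3}+1)(|\mathcal I|+1)$. ∎

We can now state the global convergence theorem.

**Theorem 3.4.** *Under Assumption 3.1, Algorithm 2.2 is well defined. For every $J\ge1$,*
$$E(x^{(J)})\le(2^{-J}R)^p,\qquad \|x^{(J)}-x^*\|_p\le6\cdot2^{-J}R,$$
*and the computation of $x^{(J)}$ uses at most $C(J+n^\theta J^{1-\theta})$ linear solves. The constant $C$ depends only on $m$.*

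*Proof.* Define
$$\eta_j=\frac{E(x^{(j)})}{\tau_j^p},\qquad \sigma_j=\sum_{i:\ |x_i^*|\le2\tau_j}\Big(\frac{x_i^*}{2\tau_j}\Big)^2.$$
Then $\eta_0\le n$ and $\sigma_j\le n$. For a fixed $i$, the nonzero contributions to $\sigma_0,\sigma_1,\dots$ form a geometric progression with ratio $4$ and terms at most $1$. Consequently
$$\sum_{j\ge0}\sigma_j\le\tfrac43n. \tag{14}$$

Consider the initialization of stage $j$, and write $x=x^{(j)}$ and $\tau=\tau_j$. If $|x_i|>\tau$ or $|x_i^*|>2\tau$, then $|z_i-x_i^*|\le2|x_i-x_i^*|$. For these indices Lemma 3.1 gives
$$(z_i-x_i^*)^2\le2^{p+5}\tau^{2-p}g(x_i,y_i^*).$$
For all other indices, $z_i=0$ and $|x_i^*|\le2\tau$. Hence
$$V_0\le\tau^2\big[(1+2^{p+4})\eta_j+2\sigma_j\big]\le2^{p+5}\tau^2(\eta_j+\sigma_j).$$
At the end of the stage, $A\ge4^{p+3}\tau^{2-p}$ and $AE(x^{(j+1)})\le V_0$. Let $T_j$ be the number of solves in the stage. With $\tau_{j+1}=\tau/2$ and Lemma 3.3, we obtain
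$$\eta_{j+1}\le\tfrac12(\eta_j+\sigma_j),\qquad T_j\le C\big(1+(\eta_j+\sigma_j)^\theta\big). \tag{15}$$

By induction $\eta_j\le n$, which gives the error bounds. Summing the first inequality in (15) and using (14), we get
$$\sum_{j<J}(\eta_j+\sigma_j)\le2\eta_0+2\sum_{j<J}\sigma_j\le5n.$$
Concavity of $t\mapsto t^\theta$ now gives $\sum_{j<J}T_j\le C\big(J+J^{1-\theta}(5n)^\theta\big)$. ∎

**Remark 2.** Every matrix in (4) is positive definite and has the same skew-symmetric part as $M$, so the HSS iteration converges for it [4]. Theorem 3.4 counts exact solves. We do not analyze inner stopping rules, and we have not optimized the dependence of $C$ on $m$.

## 4. Lower bound for deterministic methods

Let $X\subset\mathbb R^n$ be an affine subspace. A *least squares query* $(D,r)$ to $X$, where $D$ is diagonal with positive diagonal entries, returns the minimizer over $X$ of $\frac12\langle Dw,w\rangle-\langle r,w\rangle$. For a linear subspace $W$, the answer is the unique vector with
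$$w\in W,\qquad r-Dw\perp W. \tag{16}$$

We shall construct two subspaces that $T$ queries cannot distinguish. We use the resisting oracle principle of [20], and the resulting objective resembles the chain functions of [3]. The additional difficulty is that one solve can see an entire chain. We prevent this by balancing each new link against the weights $D$ of the current query.

Throughout this section, $e_i$ is the $i$-th unit vector, and
$$1\le T\le\frac{\sqrt n}{4},\qquad N=\Big\lfloor\frac{n-2}{2T}\Big\rfloor.$$
Then $N\ge n/(4T)\ge\sqrt n\ge4T$.

**Lemma 4.1.** *Fix $\delta>0$ and a deterministic procedure that makes $T$ least squares queries to a linear subspace. There are numbers $\beta_j\in[0,1]$ and vectors $u_j,v_j$, $0\le j\le T$, with the following properties.*

(i) *The vectors $e_1,u_0,v_0,\dots,u_T,v_T$ have pairwise disjoint supports, and $v_0=0$. Each $u_j$ has an entry equal to $1$, and $\|u_j\|^2\le2$. Each $v_j$ has at most $N$ nonzero entries, and $\|v_j\|_\infty\le2/\sqrt N$.*

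(ii) *Put $h_j=u_j-\beta_jv_j$, $w_0=\delta e_1+u_0$, and $w_j=u_j+v_j-h_{j-1}$ for $j\ge1$. The procedure receives the same answers for the two subspaces*
$$W'=\operatorname{span}\{w_0,\dots,w_T\},\qquad W''=W'+\mathbb Rh_T.$$

*Proof.* Set $u_0=e_2$, $v_0=0$ and $\beta_0=0$, and write $W_t=\operatorname{span}\{w_0,\dots,w_t\}$. We answer the queries one at a time and maintain the following property:

> After $t$ queries, every answer $w$ given so far lies in $W_t$, and its residual $r-Dw$ is orthogonal to $W_t$ and to $h_t$.

By (16), all answers so far are then correct for $W_t$. For $t=T$ they are correct for both $W'$ and $W''$, which is (ii).

Let $(D,r)$ be query number $t$. Let $Z$ be the span of $r$ and the earlier residuals, so that $\dim Z\le t\le N/2$. Take $2N$ unused coordinates. Let $I$ consist of $N$ of them with the smallest weights $D_{ii}$, and let $I'$ consist of the others.

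Let $\Pi$ be the orthogonal projector onto the space of vectors supported in $I$ and orthogonal to $Z$. Its trace is at least $N/2$, so $\Pi_{ii}\ge\frac12$ for some $i\in I$. Put $u_t=\Pi e_i/\Pi_{ii}$. The $i$-th entry of $u_t$ is $1$, and $\|u_t\|^2=1/\Pi_{ii}\le2$.

Let $v_t$ be a vertex of the polytope
$$\{v:\ \operatorname{supp}v\subset I',\ v\perp Z,\ \|v\|_\infty\le2/\sqrt N\}.$$
At least $N-\dim Z\ge N/2$ of its entries have modulus $2/\sqrt N$, so $\|v_t\|^2\ge2$. By the choice of $I$ and $I'$,
$$\beta_t:=\frac{\langle Du_t,u_t\rangle}{\langle Dv_t,v_t\rangle}\in(0,1].$$

The earlier residuals are orthogonal to $u_t$, $v_t$ and $h_{t-1}$, and hence to $w_t$ and $h_t$. Answer the present query with the vector $w$ given by (16) for $W_t$. Its residual is orthogonal to $W_t$. On $I\cup I'$ we have $w=\zeta(u_t+v_t)$ for some scalar $\zeta$. Since $r\perp h_t$,
$$\langle r-Dw,h_t\rangle=-\zeta\big(\langle Du_t,u_t\rangle-\beta_t\langle Dv_t,v_t\rangle\big)=0.$$
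This completes the induction. ∎

The elements of $W''$ have the form
$$\sum_{j=0}^T\zeta_jw_j-\zeta_{T+1}h_T=\delta\zeta_0e_1+\sum_{j=0}^T\big[(\zeta_j-\zeta_{j+1})u_j+(\zeta_j+\beta_j\zeta_{j+1})v_j\big], \tag{17}$$
and those of $W'$ are obtained with $\zeta_{T+1}=0$. We next show that the nonlinear problem does distinguish the two spaces.

**Lemma 4.2.** *Let $\lambda=2N^{-\nu}$, and let $n\ge n_0$, so that $\lambda\le\frac12$. Take $\delta=\lambda^{1/q}$ in Lemma 4.1. Let $x'$ and $x''$ minimize*
$$\Phi(x)=\tfrac1p\|x\|_p^p-x_1$$
*over $W'$ and $W''$, respectively. Then*
$$\|x'-x''\|_p\ge\Delta:=c\exp\big(-CT^{1+\nu}n^{-\nu}\big).$$

*Proof.* By Lemma 4.1(i), $1\le\|u_j\|_p\le2$ and $\|v_j\|_p\le\lambda$. Write $x'$ in the form (17) with $\zeta_{T+1}=0$. Put $d_j=\zeta_j-\zeta_{j+1}$ and
$$P_j=\langle\Psi(x'),u_j\rangle=\|u_j\|_p^p\,\psi(d_j),\qquad Q_j=\langle\Psi(x'),v_j\rangle=\|v_j\|_p^p\,\psi(\zeta_j+\beta_j\zeta_{j+1}).$$
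Define
$$f_0=\delta\big(1-\psi(\delta\zeta_0)\big),\qquad f_{j+1}=\langle\Psi(x'),h_j\rangle=P_j-\beta_jQ_j.$$
The optimality conditions $\langle\Psi(x')-e_1,w_j\rangle=0$ read $f_j=P_j+Q_j$ for $0\le j\le T$.

We claim that $s_j=\max\{\lambda|\zeta_j|,|f_j|^{1/m}\}$ can only decay slowly. Fix $j\le T$ and write $s=s_{j+1}$. Then
$$|Q_j|\le\lambda^{m+1}\big(2|\zeta_{j+1}|+|d_j|\big)^m\le\lambda\big(2s+\lambda|d_j|\big)^m,\qquad |d_j|^m\le|P_j|\le s^m+|Q_j|.$$
Taking $m$-th roots gives $|d_j|\le3s+\lambda|d_j|$. Hence $|d_j|\le6s$ and $|Q_j|\le5^m\lambda s^m$. It follows that
$$\lambda|\zeta_j|\le(1+6\lambda)s,\qquad |f_j|\le|f_{j+1}|+2|Q_j|\le(1+2\cdot5^m\lambda)s^m.$$
Thus $s_j\le(1+C\lambda)s_{j+1}$.

Either $|\delta\zeta_0|\ge\frac12$ or $f_0\ge\delta/2$. In both cases $s_0\ge\frac12\lambda^{1/p}$. Since $\zeta_{T+1}=0$, we conclude that
$$|f_{T+1}|=s_{T+1}^m\ge2^{-m}\delta\,e^{-C\lambda T}. \tag{18}$$

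Let $a\in W''$ be the vector (17) with coefficients $(1-\lambda)^{T+1-j}$, $0\le j\le T+1$. Using the disjoint supports and $\delta^p=\lambda^{p-1}$, we get
$$\|a\|_p^p\le\delta^p+2(2\lambda)^p\sum_{i\ge0}(1-\lambda)^i=(1+2^{p+1})\delta^p\le(3\delta)^p.$$
Since $\Psi(x'')-e_1\perp W''$ and $\Psi(x')-e_1\perp W'$,
$$|f_{T+1}|=|\langle\Psi(x'')-\Psi(x'),a\rangle|\le3\delta\,\|\Psi(x'')-\Psi(x')\|_q. \tag{19}$$

A minimizer of $\Phi$ over a linear subspace satisfies $\|x\|_p^p=x_1$, and so lies in the unit ball of $\ell_p$. On that ball Hölder's inequality gives $\|\Psi'(x)d\|_q\le m\|d\|_p$. Therefore $\|\Psi(x'')-\Psi(x')\|_q\le m\|x''-x'\|_p$. Combine this with (18), (19) and $\lambda\le4(T/n)^\nu$. ∎

**Theorem 4.3.** *Let $n\ge n_0$, $1\le T\le\sqrt n/4$ and $b=e_1$. For every deterministic method with at most $T$ queries, there is a symmetric positive definite matrix $M$, with only two distinct eigenvalues, for which the output $x$ satisfies*
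$$\|x-x^*\|_p\ge c\exp\big(-CT^{1+\nu}n^{-\nu}\big).$$

*Proof.* For a subspace $W$ with orthogonal projector $P_W$, and for $\mu>0$, put
$$M_W=\mu I+\mu^{-1}(I-P_W).$$
A product with $M_W$ is obtained from the least squares query $(I,r)$. For a shifted solve, write the solution as $w+u$ with $w\in W$ and $u\perp W$. With $B=D+(\mu+\mu^{-1})I$, the equation $(M_W+D)(w+u)=r$ becomes
$$u=B^{-1}r-B^{-1}(D+\mu I)w.$$
By (16), $w$ is the answer to the least squares query $\big(B^{-1}(D+\mu I),B^{-1}r\big)$, and $u$ is then known. So each query to $M_W$ can be simulated by one query to $W$.

Let $x_W$ solve (1) with $M=M_W$ and $b=e_1$, and let $\bar x$ minimize $\Phi$ over $W$. Put $u=(I-P_W)x_W$ and $\bar u=e_1-\Psi(\bar x)$. Then $\bar u\perp W$, $\|\bar u\|\le\|\bar u\|_q\le2$ and $\|\bar x\|^2\le n$. Applying Lemma 3.1 in both orders and adding, we obtain
$$\begin{aligned}4^{-p}\|x_W-\bar x\|_p^p&\le\langle\Psi(x_W)-\Psi(\bar x),x_W-\bar x\rangle\\
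&=\langle\bar u,u\rangle-\mu^{-1}\|u\|^2-\mu\langle x_W,x_W-\bar x\rangle\\
&\le\tfrac\mu4\big(\|\bar u\|^2+\|\bar x\|^2\big)\le\mu(1+n/4).\end{aligned}$$
We can therefore fix $\mu$, depending only on $m,n,T$, so that $\|x_W-\bar x\|_p\le\Delta/4$ for every $W$.

With this $\mu$, apply Lemmas 4.1 and 4.2 to the simulated method. It returns the same output for $M_{W'}$ and $M_{W''}$, whereas $\|x_{W'}-x_{W''}\|_p\ge\Delta/2$. One of the two errors is at least $\Delta/4$. ∎

**Theorem 4.4.** *For every $m>1$ there are $c,C,\varepsilon_0>0$ such that (2) holds whenever $\exp(-n^{1/4})\le\varepsilon\le\varepsilon_0$.*

*Proof.* For the upper bound, use Theorem 3.4 with $x^{(0)}=0$, $R=1$ and $J=\lceil\log_2(6/\varepsilon)\rceil$. Since $J\le Cn$, we have $J\le Cn^\theta J^{1-\theta}$.

For the lower bound, take $\varepsilon_0$ so small that the range of $\varepsilon$ forces $n\ge n_0$ and that Theorem 4.3 rules out methods with at most one query. Suppose that $T$ queries suffice. If $T\le\sqrt n/4$, then Theorem 4.3 gives
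$$CT^{1+\nu}n^{-\nu}\ge\ln(c/\varepsilon)\ge\tfrac12\ln(1/\varepsilon)$$
for small $\varepsilon_0$. This is the claim, because $1/(1+\nu)=1-\theta$. If $T>\sqrt n/4$, the claim follows from $\theta<\frac13$ and
$$n^\theta\ln^{1-\theta}(1/\varepsilon)\le n^{(1+3\theta)/4}\le\sqrt n. \qquad ∎$$

**Remark 3.** The matrices in Theorem 4.3 are symmetric. Queries to $M^T$, or to the symmetric and skew-symmetric parts of $M$, therefore give no further help. In particular, the lower bound applies to the total number of inner steps of the Newton-HSS method, for every deterministic rule that chooses the shifts and inner step counts from the answers to queries.

## 5. Applications

We first consider the convection-diffusion problem
$$-(u_{xx}+u_{yy})+a_1u_x+a_2u_y+|u|^{m-1}u=f\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega.$$
As in [21], centered differences with mesh size $h$ lead to
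$$(T_1\otimes I+I\otimes T_2)x+h^2\Psi(x)=h^2f,\qquad T_j=\operatorname{tridiag}\Big(-1-\frac{a_jh}2,\ 2,\ -1+\frac{a_jh}2\Big). \tag{20}$$
The symmetric part of the matrix is the five-point Laplacian, which is positive definite. Write $\|x\|_{p,h}=h^{2/p}\|x\|_p$ for the discrete $L^p$ norm. Dividing (20) by $h^2$ and applying Theorem 3.4 with $n\le h^{-2}$ gives the following.

**Corollary 1.** *Let $f\ne0$, $x^{(0)}=0$ and $R=\|f\|_q^{1/m}$. For all real $a_1,a_2$, Algorithm 2.2 achieves*
$$\|x^{(J)}-x^*\|_{p,h}\le6\cdot2^{-J}\|f\|_{q,h}^{1/m}$$
*with at most $C(J+h^{-2\theta}J^{1-\theta})$ exact linear solves.*

The bound is uniform in the mesh Reynolds number and needs no discrete maximum principle. We do not claim that it is optimal for this particular sparse matrix.

Our second application is $\ell_p$ regression: minimize $\|x\|_p$ over a nonempty affine subspace $X\subset\mathbb R^n$ that is accessible only through least squares queries.

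**Corollary 2.** *Let $2<p<\infty$, $\theta=(p-2)/(3p-2)$ and $\exp(-n^{1/4})\le\varepsilon\le\varepsilon_0(p)$. Consider deterministic methods that return, for every $X$, a point $x\in X$ with $\|x\|_p\le(1+\varepsilon)\min_X\|\cdot\|_p$. The optimal worst-case number of least squares queries is $n^\theta\ln^{1-\theta}(1/\varepsilon)$, up to factors depending only on $p$.*

*Proof.* *Upper bound.* Let $x^*$ be the minimizer and put $\omega=\|x^*\|_p$. Let $x^{(0)}$ be the answer to the query $(I,0)$, and put $R=\|x^{(0)}\|_p$. Then $\omega\le R\le\|x^*\|\le n^\nu\omega$, and we may assume $R>0$.

Run Algorithm 2.2 with (4) replaced by the query $(D,Dz-\widehat\Psi(\tilde x))$. Now $w\in X$, and both $z-w-\alpha y$ and $y^*=\Psi(x^*)$ are orthogonal to $X-X$. Hence (10) and (11) remain valid. These are the only uses of the linear system in the proofs of Section 3, so Theorem 3.4 and (15) still hold. Here all $x^{(j)}$ lie in $X$, where $E(x)=(\|x\|_p^p-\omega^p)/p$; in particular $E(x^{(0)})\le R^p$.

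Stop as soon as
$$p(2^{-J}R)^p\le\frac{\varepsilon}{1+\varepsilon}\|x^{(J)}\|_p^p.$$
Then $\|x^{(J)}\|_p^p\le(1+\varepsilon)\omega^p$. Let $j_0\le1+\nu\log_2n$ be the first index with $2^{-j_0}R\le\omega$. The test is met by some $J\le j_0+C\ln(1/\varepsilon)$.

For $j<j_0$ we have $\sigma_j\le\|x^*\|^2/(2\tau_j)^2\le4^{j-j_0}n$. Induction in (15) then gives $\eta_j\le(2^{-j}+4^{j-j_0})n$. These stages therefore cost at most $C(j_0+n^\theta)\le Cn^\theta$ queries. The remaining stages cost at most $Cn^\theta\ln^{1-\theta}(1/\varepsilon)$, by the summation in the proof of Theorem 3.4.

*Lower bound.* For a linear subspace $W$ not orthogonal to $e_1$, let $X=\{x\in W:x_1=1\}$. A query $(D,r)$ to $X$ is simulated by the two queries $(D,r)$ and $(D,e_1)$ to $W$: add to the first answer the multiple of the second that makes the first coordinate $1$. The optimal value satisfies $\omega\ge1$, and minimization along rays gives $\min_W\Phi=-\omega^{-q}/q$.

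Let $T\le\sqrt n/4$ bound the number of simulated queries. Lemmas 4.1 and 4.2 give indistinguishable sets $X'\subset X''$, with optimal values $\omega'$ and $\omega''$. By Lemma 3.1,
$$\Phi(x')-\Phi(x'')=G(x',\Psi(x''))\ge c\Delta^p.$$
Since $\omega'\ge1$, this implies $(\omega'/\omega'')^q\ge1+c\Delta^p$. The common output lies in $X'$, so correctness for $X''$ requires $\omega'\le(1+\varepsilon)\omega''$. Thus $\varepsilon\ge c\Delta^p$, and we conclude as in Theorem 4.4. ∎

The construction also covers $p=\infty$.

**Corollary 3.** *Let $1\le T\le\sqrt n/8$. Suppose that a deterministic method makes at most $T$ least squares queries and always returns a point $x\in X$. Then, for some $X$ not containing $0$,*
$$\|x\|_\infty\ge\frac{\sqrt n}{46\,T^{3/2}}\,\min_X\|\cdot\|_\infty.$$
*In particular, any fixed approximation factor requires $\Omega(n^{1/3})$ queries.*

*Proof.* Use the simulation above, and apply Lemma 4.1 with $2T$ queries and $\delta=4/\sqrt N$, where now $N\ge n/(8T)$. In (17), a point of $X'$ has $\zeta_0=1/\delta$ and $\zeta_{2T+1}=0$. Some difference $\zeta_j-\zeta_{j+1}$ is therefore at least $1/((2T+1)\delta)$. Since $u_j$ has an entry $1$, every $x\in X'$ satisfies
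$$\|x\|_\infty\ge\frac{\sqrt N}{4(2T+1)}\ge\frac{\sqrt n}{46\,T^{3/2}}.$$
On the other hand, taking all $\zeta_j=1/\delta$ gives the point $e_1+\delta^{-1}\sum_j(1+\beta_j)v_j$ of $X''$, whose maximum norm is $1$. The common output lies in $X'$, so the claim holds for $X=X''$. ∎

For a fixed approximation factor, this matches the upper bounds of [13, 16] up to logarithmic factors.

## 6. Conclusion

For positive definite systems with a power nonlinearity, and for $\exp(-n^{1/4})\le\varepsilon\le\varepsilon_0(m)$, deterministic methods based on products and exact diagonally shifted solves need order $n^\theta\ln^{1-\theta}(1/\varepsilon)$ such operations in the worst case. An accelerated Newton iteration attains this order, so an arbitrary skew-symmetric part does not change it. The same order is optimal for deterministic $\ell_p$ regression by weighted least squares queries.

The lower bounds do not apply to methods that read the entries of $M$, or to a fixed sparsity pattern. Their proof also uses determinism in an essential way. Whether randomization can lower the exponent $\theta$ remains open.
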